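# When Does Feedback Help in Transfer Learning? Dominance and Sharp Risk Bounds for the Total Risk Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage transfer learning fits the source data, freezes that fit, and corrects it on the target. The Maximum a Posteriori (MAP) estimator under the Total Risk Prior also lets the target data revise the source fit. Wycoff, Arab and Singh proved that this feedback lowers risk for the $\ell_1$ penalty with orthogonal designs, and showed that it need not do so for other designs. We ask which penalties make feedback beneficial, and how much it can cost otherwise. With unpenalized sources, exactly one norm, up to scale, gives dominance in prediction for every target design: the square root of the excess total risk. For the $\ell_1$ penalty and full rank designs, dominance holds if and only if both designs are orthogonal. Without covariate shift, we characterize all polyhedral norms that give dominance. Finally, for every convex penalty, feedback multiplies prediction risk by at most $4/3$ without covariate shift, and by at most $3/2$ whenever the sources are at least as informative as the target in every direction. Both constants are sharp.

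## 1 Introduction

An analyst who borrows from source datasets must decide whether information may also flow back from the target. Two-stage methods forbid this, while a joint Bayesian model requires it. The choice matters most when the source data are limited. Feedback then repairs errors in the source fit, but it does so through a prior that may be wrong. In this article, we compare the two choices in linear models, in finite samples and with no assumption that the sources resemble the target.

### 1.1 Existing Results and their Limitations

Two-stage methods include those of Bastani (2021), Li et al. (2022) and Abba et al. (2024). Joint fits with a penalized contrast were studied by Chen et al. (2015), Gross and Tibshirani (2016) and He et al. (2024). The guarantees in this literature are mostly rates of convergence or comparisons with a target-only fit. They do not say which approach is better at a given parameter value. Feedback is also central to modular Bayesian inference (Liu et al., 2009), where Frazier and Nott (2023) give asymptotic risk comparisons.

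The closest work is that of Wycoff et al. (2025). Their Total Risk Prior (TRP) centers the target coefficient at the minimizer of the summed source risks. Their Theorem 3 shows that its MAP estimator dominates the two-stage Trans-Lasso for normal means with no source penalty. They also give a correlated design where dominance fails in estimation loss, while reporting that the MAP often wins in simulations. We know of no extension of their theorem to general designs or other norms, and of no bound on the risk ratio when it fails.

### 1.2 Our Contributions

The TRP leaves the choice of norm to the analyst. Section 2 shows that one choice, the norm induced by the total risk itself, restores dominance for all designs, and that no other norm does.

Section 3 fixes the designs. Dominance then forces the dual ball of the penalty to be inscribed in an ellipsoid determined by the sources. This leads to a converse of the theorem of Wycoff et al. We also give an exact criterion for polyhedral norms without covariate shift, and extend their theorem to SLOPE, the group Lasso and the nuclear norm.

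Section 4 proves the sharp constants $4/3$ and $3/2$. It also gives a constant of $2$ for posterior means under any log-concave prior, again without covariate shift.

### 1.3 Problem Setting and Notation

We observe $y_k=X_k\beta_k+\epsilon_k$ for $k=0,\dots,K$, with $\beta_k\in\mathbb R^P$, fixed designs, and independent standard normal errors. Dataset $0$ is the target. Put $G_0=X_0^\top X_0$ and $G_S=\sum_{k\ge1}X_k^\top X_k$, and assume $G_S\succ0$. The total risk minimizer and its estimate are

$$\theta=G_S^{-1}\sum_{k\ge1}X_k^\top X_k\beta_k,\qquad \hat\theta=G_S^{-1}\sum_{k\ge1}X_k^\top y_k\sim N(\theta,G_S^{-1}).$$

By rotating the target data and dropping rows of pure noise, we take $X_0$ to be $n\times P$ of rank $n\geq1$. We allow $n<P$. We write $\|x\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$.

A *penalty* is a closed proper convex function $h$ with bounded sublevel sets. For $\lambda>0$, the two estimators are the minimizing $\beta$ in

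$$\text{TL:}\quad\min_\beta\ \tfrac12\|y_0-X_0\beta\|^2+\lambda h(\beta-\hat\theta),$$

$$\text{TRP:}\quad\min_{\beta,\vartheta}\ \tfrac12\|y_0-X_0\beta\|^2+\tfrac12\|\vartheta-\hat\theta\|_{G_S}^2+\lambda h(\beta-\vartheta).$$

The second is the MAP problem with a flat source prior, after profiling out the source coefficients (Wycoff et al., Appendix D). For $h=\|\cdot\|_1$, the first is their Trans-Lasso without source penalty.

The prediction risks $\mathbb E\|X_0(\hat\beta-\beta_0)\|^2$ are denoted $R^{\rm TL}$ and $R^{\rm TRP}$. We say that *the TRP dominates* if $R^{\rm TRP}\le R^{\rm TL}$ for all $\lambda>0$ and all $\beta_0,\dots,\beta_K$. Dominance under another loss is defined in the same way.

Finally, let

$$A=X_0G_S^{-1}X_0^\top,\qquad S=I+A.$$

We say there is *no covariate shift* if $A=aI$ for some $a>0$. This holds when $G_0=aG_S$, and $a$ then plays the role of the ratio of target to source sample size.

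## 2 Dominance via the Total Risk Norm

### 2.1 A Common Form for Both Estimators

Define the discrepancy and its standardized noise by

$$\delta=y_0-X_0\hat\theta\sim N(m,S),\qquad m=X_0(\beta_0-\theta),\qquad\zeta=S^{-1}(\delta-m).$$

Let $p$ and $q$ be the target residuals $y_0-X_0\hat\beta$ of the TRP and TL estimators respectively, and put $d=q-p$.

**Proposition 1.**

*(a) If an estimator has a square integrable residual $\nu$ that depends only on $\delta$, then for every $M\succ0$,*

$$\mathbb E\|X_0(\hat\beta-\beta_0)\|_M^2=\operatorname{tr}(MAS^{-1})+\mathbb E\|\nu-\zeta\|_M^2.\tag{1}$$

*(b) The residuals $p$ and $q$ are Lipschitz functions of $\delta$, and*

$$\|d\|^2\le\langle d,Ap\rangle.\tag{2}$$

*(c) Let $h$ be a norm with dual unit ball $B$, and put $C=\{\nu:X_0^\top\nu\in B\}$. Then $q$ and $p$ solve*

$$\max_{\nu\in\lambda C}\ \langle\nu,\delta\rangle-\tfrac12\|\nu\|_\Sigma^2\tag{3}$$

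*with $\Sigma=I$ and $\Sigma=S$ respectively.*

*Proof.* See Appendix B.1. ∎

Part (c) is the usual description of Lasso residuals as projections (see Tibshirani and Taylor, 2012). Part (a) extends a decomposition used by Wycoff et al.

### 2.2 The Total Risk Norm

The summed source risk of a coefficient $\beta$ exceeds its minimum by $\|\beta-\theta\|_{G_S}^2$. We therefore call $\|\cdot\|_{G_S}$ the *total risk norm*.

**Theorem 1.** *Fix the source designs.*

*(a) If $h=\|\cdot\|_{G_S}$, then $R^{\rm TRP}<R^{\rm TL}$ for every target design, every $\lambda>0$ and all coefficients.*

*(b) If $h$ is a norm for which the TRP dominates at every target design of rank $P$, then $h$ is a multiple of $\|\cdot\|_{G_S}$.*

*Proof.* See Appendices B.2 and C.3. ∎

With this norm, both estimators are weighted least squares fits with a data-driven weight on the sources, as under a power prior (Ibrahim and Chen, 2000). Feedback simply caps that weight at one. Chen et al. (2015) observed such a cap in the location model.

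*Remark.* The norm must not be squared. Take $P=1$, $X_0=1$, $h(b)=b^2/2$, $m=0$ and $\lambda=G_S$. Then $q=\zeta$ while $p\ne\zeta$, so the two-stage estimator is strictly better by (1).

## 3 Dominance for Given Designs

### 3.1 An Inscription Condition

Other norms may still work for particular designs. The next result restricts them severely, under any positive definite quadratic loss in the fitted values.

**Theorem 2.** *Let $h$ be a norm. If the TRP dominates under the loss $\|X_0(\hat\beta-\beta_0)\|_M^2$ for some $M\succ0$, then $\|\nu\|_A$ is constant over the extreme points of $C$. When $n=P$, this says that $g^\top G_S^{-1}g$ is constant over the extreme points of $B$.*

*Proof.* As $\lambda\to0$, dominance makes a bounded homogeneous function superharmonic, which forces it to be constant. See Appendix C.1. ∎

For example, let $n=P$ and $G_S\propto I$. Then $\|\nabla h\|$ must be constant wherever the gradient exists. For $P\ge2$ this excludes the $\ell_r$ norms with $r\notin\{1,2,\infty\}$. For the $\ell_1$ norm we obtain a converse to Theorem 3 of Wycoff et al.

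**Corollary 1.** *Let $h=\|\cdot\|_1$ and $n=P$. Under prediction loss, and also under the estimation loss $\|\hat\beta-\beta_0\|^2$, the TRP dominates if and only if $G_0$ and $G_S$ are both diagonal.*

*Proof.* See Appendix C.4. ∎

### 3.2 The Case with No Covariate Shift

Suppose that $C$ is a polytope. For a face $F$, let $c_F$ be the point of its affine hull nearest the origin. Call $F$ *balanced* if

$$b_F(v):=\int_{F-c_F}y\,e^{-\|y\|^2/(2v)}\,dy=0\qquad\text{for all }v>0,$$

where the integral is taken in dimension $\dim F$. Vertices are always balanced.

**Theorem 3.** *Let $h$ be a norm for which $C$ is a polytope. The TRP dominates at $A=aI$ for every $a>0$ if and only if every face of $C$ is balanced. In that case the risk inequality is strict.*

*Proof.* See Appendices D.1 and D.2. ∎

Balance is stronger than inscription. If $C$ is inscribed in a sphere about the origin, a triangular face has $c_F$ at its circumcenter. Letting $v\to\infty$ shows that it can be balanced only if it is equilateral. For generalized Lasso penalties, however, the two conditions agree.

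**Corollary 2.** *Let $h(b)=\|Db\|_1$ be a norm, and let $G_0=aG_S$ for a fixed $a>0$. The TRP dominates if and only if $g^\top G_S^{-1}g$ is constant over the vertices of $B$.*

*Proof.* Necessity is Theorem 2. Conversely, $C$ is a linear image of a cube, so each face $F$ has a center of symmetry $z$. Opposite vertices $z\pm y$ have equal norms, so $z\perp y$. These vectors $y$ span the directions of $F$. Hence $z=c_F$, the face is balanced, and Theorem 3 applies. ∎

The dual balls in Corollary 2 are thus, after whitening, the inscribed zonotopes studied by Manecke and Sanyal (2022), whose main examples come from reflection groups. Reflection symmetry also handles some norms that are not polyhedral.

**Theorem 4.** *Let $G_0$ and $G_S$ be multiples of the identity. Let $h(b)=\sum_{i=1}^k\omega_i\sigma_i(b)$, with $\omega_1\ge\dots\ge\omega_k\ge0$ and $\omega_1>0$. Here $\sigma_1(b)\ge\dots\ge\sigma_k(b)$ are either the Euclidean norms of $k$ equally sized groups partitioning the coordinates, or the singular values of $b$ arranged as a matrix. Then $R^{\rm TRP}<R^{\rm TL}$ for all $\lambda>0$ and all coefficients.*

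*Proof.* See Appendix D.3. ∎

This covers SLOPE (Bogdan et al., 2015), the $\ell_\infty$ norm, the group Lasso, and the nuclear and operator norms.

## 4 The Worst-Case Cost of Feedback

### 4.1 MAP Estimators

Although exact dominance is rare, its failures are mild unless there is strong covariate shift. Define

$$\rho(a)=\frac{2+a+\sqrt{a(a+4)}}{2(1+a)}.$$

This function has maximum $4/3$, attained at $a=1/2$.

**Theorem 5.** *The following hold for every penalty, every $\lambda>0$ and all coefficients.*

*(a) If $A=aI$, then $R^{\rm TRP}\le\rho(a)R^{\rm TL}\le\frac43R^{\rm TL}$.*

*(b) If $G_0\preceq aG_S$, then $R^{\rm TRP}\le\frac{5+a}4R^{\rm TL}$. In particular, $G_0\preceq G_S$ implies $R^{\rm TRP}\le\frac32R^{\rm TL}$.*

*Moreover, let $h=\|\cdot\|_1$ and fix $a>0$. The supremum of $R^{\rm TRP}/R^{\rm TL}$ over dimensions, designs, coefficients and $\lambda$ equals $\rho(a)$ in case (a), and is at least $1+\sqrt a/2$ in case (b). Hence $4/3$ and $3/2$ are sharp, and no constant works under arbitrary covariate shift.*

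*Proof.* See Appendices E.1 and E.2. ∎

The upper bounds combine the variational inequality (2) with a completed square. This device is standard in price-of-anarchy bounds, where $4/3$ also appears (Correa et al., 2008).

*Remark.* The upper bounds hold at each $\lambda$, so they persist when each method receives its own optimal $\lambda$. There is no universal constant in the other direction. If $A=aI$ and the penalty forces $\beta=\vartheta$, then $q=\delta$ and $p=\delta/(1+a)$. Thus $R^{\rm TL}/R^{\rm TRP}\to(1+a)^2$ as $\|m\|\to\infty$.

### 4.2 Posterior Means

Now write $\beta_0=\vartheta+b$, where the contrast $b$ has a log-concave prior independent of $\vartheta$. This includes the Gaussian and Laplace TRPs with fixed hyperparameters. The formal Bayesian analysis carries forward the source posterior $\vartheta\sim N(\hat\theta,G_S^{-1})$. Its two-stage counterpart fixes $\vartheta=\hat\theta$.

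**Theorem 6.** *If $A=aI$, then at all coefficient values the formal posterior mean of $\beta_0$ has at most twice the prediction risk of the two-stage posterior mean.*

*Proof.* See Appendix E.3. ∎

## 5 Discussion

### 5.1 Summary

The total risk supplies a natural norm for the prior as well as its center. It is the only norm under which feedback always improves prediction. Other norms need special geometry, and the Lasso needs orthogonality. Without covariate shift, however, feedback never raises the risk of a MAP estimator by more than a third, while it can lower it by an arbitrarily large factor.

### 5.2 Limitations

We assume Gaussian errors with known variance and a fixed set of sources. Our necessary conditions compare the two methods at a common $\lambda$. The $\ell_1$ examples in Theorem 5 have $P>n$, so smaller constants may hold for full rank Lasso designs. The bounds in case (b) meet only at $a=1$, and we do not claim that Theorem 6 is sharp.

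A source penalty $\lambda_p|\vartheta|$ common to both methods cannot be added to Theorem 5. Take $P=1$ and zero coefficients, and force $\beta=\vartheta$. The TL and TRP estimators then soft-threshold at $\lambda_p/\sqrt{G_S}$ and $\lambda_p/\sqrt{G_0+G_S}$ standard errors respectively. Their risk ratio $R^{\rm TRP}/R^{\rm TL}$ diverges as $\lambda_p\to\infty$.

### 5.3 Future Work

It would be useful to extend Theorem 3 to all norms, and to find the best constant in Theorem 6. Heavy-tailed priors, such as the Half-Cauchy mixture used by Wycoff et al., need a different argument.

## A Outline of Appendices

Appendix B proves Proposition 1 and Theorem 1(a). Appendix C derives the necessary conditions from the limits $\lambda\to0$ and $\lambda\to\infty$. Appendix D decomposes the risk difference over the faces of a polytope. Appendix E proves the ratio bounds and their sharpness.

## B Basic Computations

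### B.1 Proof of Proposition 1

(a) We have $X_0(\hat\beta-\beta_0)=\epsilon_0-\nu$ and $\mathbb E[\epsilon_0\mid\delta]=\zeta$. The remainder $\epsilon_0-\zeta$ is centered and independent of $\delta$, with covariance $I-S^{-1}=AS^{-1}$. This gives (1).

(b) Minimizers exist because both objectives are closed with bounded sublevel sets. In the TRP problem, use the variables $b=\beta-\vartheta$ and $\vartheta$. Optimality gives $X_0^\top p\in\lambda\partial h(b)$ and $G_S(\vartheta-\hat\theta)=X_0^\top p$. Hence $X_0b=y_0-p-X_0\vartheta=\delta-Sp$. Both residuals therefore solve

$$X_0^\top\nu\in\lambda\partial h(b),\qquad X_0b=\delta-\Sigma\nu,$$

with $\Sigma=S$ for $p$ and $\Sigma=I$ for $q$. By monotonicity of $\partial h$, solutions for two inputs $(\delta,\Sigma)$ and $(\delta',\Sigma')$ satisfy

$$\big\langle\nu-\nu',\ (\delta-\Sigma\nu)-(\delta'-\Sigma'\nu')\big\rangle\ge0.$$

Taking $\Sigma=\Sigma'$ gives uniqueness and the Lipschitz property. Taking $\delta=\delta'$, $\Sigma=I$ and $\Sigma'=S$ gives (2).

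(c) For a norm, the subgradient condition says that $\nu\in\lambda C$ and $\langle\nu,X_0b\rangle=\lambda h(b)$. Thus $\langle\nu'-\nu,\delta-\Sigma\nu\rangle\le0$ for all $\nu'\in\lambda C$, which is the optimality condition for (3). ∎

### B.2 Proof of Theorem 1(a)

Here $C=\{\|\nu\|_A\le1\}$. Put $\nu(\kappa)=(I+\kappa A)^{-1}\delta$, whose $A$-norm decreases in $\kappa$. Let $\kappa^*$ be the least $\kappa\ge0$ with $\|\nu(\kappa)\|_A\le\lambda$. The Lagrange conditions for (3) give

$$q=\nu(\kappa^*),\qquad p=\nu(\max\{\kappa^*,1\}).$$

We now adapt the positive-part argument of Baranchik (1964). In an eigenbasis of $A$, the coordinates $\delta_i\sim N(m_i,1+a_i)$ are independent, and $\kappa^*$ depends only on their absolute values. The residuals agree if $\kappa^*\ge1$. Otherwise $p-\zeta=S^{-1}m$ and $d_i=\alpha_i\delta_i$, where

$$\alpha_i=\frac1{1+\kappa^*a_i}-\frac1{1+a_i}>0.$$

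By (1),

$$R^{\rm TL}-R^{\rm TRP}=\mathbb E\|d\|^2+2\sum_i\frac{\mathbb E\big[1\{\kappa^*<1\}\,\alpha_i\,m_i\delta_i\big]}{1+a_i}.$$

Given all the absolute values, $m_i\delta_i$ has mean $|m_i\delta_i|\tanh\big(|m_i\delta_i|/(1+a_i)\big)\ge0$. So the sum is nonnegative. The first term is positive, because $\kappa^*=0$ for $\delta$ near the origin. ∎

## C Necessary Conditions for Dominance

### C.1 Proof of Theorem 2

Let $e_\Sigma(\delta)$ be the value of (3), so that $\nabla e_I=q$ and $\nabla e_S=p$. Put $\gamma_\lambda=2(e_I-e_S)/\lambda^2$. Substituting each maximizer into the other problem gives

$$\|p/\lambda\|_A^2\le\gamma_\lambda\le\|q/\lambda\|_A^2.$$

For almost every $\delta$, the functional $\langle\cdot,\delta\rangle$ has a unique maximizer $\nu^*(\delta)$ over $C$. At such $\delta$, both $p/\lambda$ and $q/\lambda$ tend to $\nu^*(\delta)$ as $\lambda\to0$. Hence $\gamma_\lambda\to\gamma:=\|\nu^*\|_A^2$ boundedly and almost everywhere.

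Let $\mathcal L=\sum_{i,j}M_{ij}\partial_{m_i}\partial_{m_j}$. The gradient in $m$ of the density of $\delta$ is $\zeta$ times that density. As in Stein (1981), it follows that

$$\mathbb E\langle\zeta,M\nabla\gamma_\lambda(\delta)\rangle=\mathcal L\,\mathbb E\gamma_\lambda(\delta).$$

By (1), the TL risk minus the TRP risk, divided by $\lambda^2$, therefore equals

$$\mathbb E\big[\|q/\lambda\|_M^2-\|p/\lambda\|_M^2\big]-\mathcal L\,\mathbb E\gamma_\lambda(\delta).$$

The derivatives may be placed on the Gaussian density, so dominated convergence applies. The limit is $-\mathcal Lf(m)$, where $f(m)=\mathbb E\gamma(m+\xi)$ and $\xi\sim N(0,S)$. Since $X_0$ is onto, dominance implies $\mathcal Lf\le0$ on all of $\mathbb R^n$.

The function $\gamma$ is bounded and homogeneous of degree zero. Thus $f(rm)=\mathbb E\gamma(m+\xi/r)$ tends to $\gamma(m)$ in $L^1_{\rm loc}$ as $r\to\infty$. Consequently $\tilde\gamma(x)=\gamma(M^{1/2}x)$ satisfies $\Delta\tilde\gamma\le0$ as a distribution, so $-\Delta\tilde\gamma$ is a nonnegative measure.

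By homogeneity, $\tilde\gamma$ has the same mean $\bar\gamma$ on every sphere about the origin. For a radial test function $\chi$, this gives

$$\int\tilde\gamma\,\Delta\chi=\bar\gamma\int\Delta\chi=0.$$

The measure therefore vanishes on every ball. So $\tilde\gamma$ is harmonic and bounded, and is almost everywhere constant by Liouville's theorem.

We have shown that $\nu^*(\delta)$ lies on one ellipsoid $\{\|\nu\|_A=r_0\}$ for a dense set of $\delta$. The intersection of $C$ with this ellipsoid is compact and has the same support function as $C$. Its convex hull is then $C$, so it contains every extreme point. ∎

### C.2 A Large Signal Test

Let $n=P$ and $V=G_0^{-1}$. Put $H=V$ for prediction loss and $H=V^2$ for estimation loss. Write $N_B(g)$ for the normal cone of $B$ at $g$.

**Lemma 1.** *Suppose the TRP dominates. If $g,g'\in B$ and $z\in\mathbb R^P$ satisfy*

$$z-(V+G_S^{-1})g\in N_B(g),\qquad z-Vg'\in N_B(g'),$$

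*then $\|g\|_H\le\|g'\|_H$.*

*Proof.* Under the substitution $\nu=X_0^{-\top}g$, these are the optimality conditions for (3) at $\lambda=1$ and $\delta=X_0z$. Take $\beta_0-\theta=\lambda z$ and let $\lambda\to\infty$. Then $\delta/\lambda\to X_0z$ in $L^2$. By scaling and Lipschitz continuity, $X_0^\top p/\lambda\to g$ and $X_0^\top q/\lambda\to g'$ in $L^2$. The two errors $(\hat\beta-\beta_0)/\lambda$ thus tend to $-Vg$ and $-Vg'$. Comparing risks gives the claim. ∎

### C.3 Proof of Theorem 1(b)

Prediction loss is invariant under reparametrization, so assume $G_S=I$. By Theorem 2, the extreme points of $B$ lie on a sphere about the origin. It suffices to show that every boundary point is extreme.

Otherwise, $B$ contains a segment lying in a supporting hyperplane $\{\langle u,\cdot\rangle=1\}$. The squared norm is not constant on this segment. We may therefore choose $g,g'$ on it such that $e=g'-g$ satisfies $\langle g,e\rangle>0$.

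For $s>0$ put $y=g-su$. Then $\langle y,e\rangle=\langle g,e\rangle>0$, so

$$V=\frac{yy^\top}{\langle y,e\rangle}+I-\frac{ee^\top}{\|e\|^2}$$

is positive definite and satisfies $Ve=y$. Take $G_0=V^{-1}$ and $z=(V+I)g$. Then $z-Vg'=su\in N_B(g')$, so Lemma 1 applies. But

$$\|g'\|_V^2-\|g\|_V^2=\langle Ve,g+g'\rangle=\langle g,g+g'\rangle-2s,$$

which is negative for large $s$. This is a contradiction. ∎

### C.4 Proof of Corollary 1

If both matrices are diagonal, the estimators and both losses separate by coordinate. Theorem 1(a) with $P=1$ then gives dominance.

Conversely, $B$ is the cube. By Theorem 2, $s^\top G_S^{-1}s$ is constant over sign vectors, so $G_S$ is diagonal.

Fix $j$, and let $s$ have $s_j=0$ and all other entries $\pm1$. Put $c=(G_S^{-1})_{jj}/V_{jj}>0$. For small real $x$, set

$$g=s+xe_j,\qquad g'=s+(1+c)xe_j,\qquad z=(V+G_S^{-1})g+\ell s.$$

The vector $z-Vg'=G_S^{-1}g-cxVe_j+\ell s$ has $j$th entry zero. For large $\ell$, its other entries have the signs of $s$. Lemma 1 therefore gives

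$$0\le\|g'\|_H^2-\|g\|_H^2=2cx(Hs)_j+O(x^2).$$

Since $x$ may have either sign, $(Hs)_j=0$ for all such $s$ and $j$. Thus $H$ is diagonal, and so are $V$ and $G_0$. ∎

## D Risk Comparison by Faces

Let $A=aI$ and $t=1+a$, and let $\pi$ be Euclidean projection onto $C$. Put $x=\delta/(t\lambda)\sim N(\mu,vI)$. For each $t$, the parameters $\mu=m/(t\lambda)$ and $v=1/(t\lambda^2)$ are arbitrary. We have $p=\lambda\pi(x)$, $q=\lambda\pi(tx)$ and $\zeta=\lambda(x-\mu)$. With $e=\pi(tx)-\pi(x)$, equation (1) becomes

$$\frac{R^{\rm TL}-R^{\rm TRP}}{\lambda^2}=\mathbb EQ+2\,\mathbb E\langle\mu,e\rangle,\qquad Q=\|e\|^2-2\langle x-\pi(x),e\rangle.\tag{4}$$

The projection inequalities $\langle x-\pi(x),e\rangle\le0\le\langle tx-\pi(tx),e\rangle$ give

$$\|e\|^2\le Q\le2a\langle x,e\rangle-\|e\|^2\le a^2\|x\|^2.\tag{5}$$

Since $e=ax$ near the origin, $\mathbb EQ>0$.

Now let $C$ be a polytope. For a face $F$, let $L_F$ be its direction space, $\Pi_F$ the orthogonal projection onto $L_F$, and $N_F\subseteq L_F^\perp$ its normal cone. The regions $\mathcal R_F=\pi^{-1}(\operatorname{relint}F)$ partition the space, and

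$$y\in\mathcal R_F\iff\Pi_Fy\in\operatorname{relint}F-c_F\ \text{ and }\ \Pi_F^\perp y\in c_F+N_F.\tag{6}$$

On $\mathcal R_F$ we have $\pi(y)=c_F+\Pi_Fy$. Integrating along the ray through $x$ gives

$$\mathbb E\langle\mu,e\rangle=\int_1^t\sum_FJ_F(r)\,dr,\qquad J_F(r)=\mathbb E\big[\langle\mu,\Pi_Fx\rangle1\{rx\in\mathcal R_F\}\big].\tag{7}$$

### D.1 Sufficiency in Theorem 3

Let $\xi\sim N(0,vI)$. Changing measure and using $ye^{y/v}\ge y$ for real $y$, we get

$$e^{\|\mu\|^2/(2v)}J_F(r)\ge\mathbb E\Big[\langle\mu,\Pi_F\xi\rangle\,e^{\langle\mu,\Pi_F^\perp\xi\rangle/v}\,1\{r\xi\in\mathcal R_F\}\Big].\tag{8}$$

By (6) and the independence of $\Pi_F\xi$ and $\Pi_F^\perp\xi$, the right side is a multiple of $\langle\mu,b_F(r^2v)\rangle$. It vanishes if $F$ is balanced. If all faces are balanced, (4) is therefore strictly positive. ∎

### D.2 Necessity in Theorem 3

Fix $\mu$ and $v$, divide (4) by $a$, and let $a\to0$. Each $J_F$ is continuous, so (5) and (7) show that dominance requires

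$$\sum_FJ_F(1)\ge0\qquad\text{for all }\mu,v.\tag{9}$$

By (6), $J_F(1)=\Pr(\Pi_F^\perp x\in c_F+N_F)\,j_F(\Pi_F\mu)$, where

$$(2\pi v)^{\dim F/2}j_F(z)=\int_{F-c_F}\langle z,y\rangle e^{-\|y-z\|^2/(2v)}dy=\langle z,b_F(v)\rangle+O(\|z\|^2).$$

Suppose that $b_F(v)\ne0$ for some $v$, and choose $F$ of least dimension with this property. Choose $u$ so that $\langle u,\cdot\rangle$ is maximized over $C$ exactly on $F$. Set $\mu=\ell u-\varepsilon b_F(v)$ and let $\ell\to\infty$. There are three kinds of terms in (9).

1. For a proper face $F'$ of $F$, we have $b_{F'}(v)=0$ and $\Pi_{F'}u=0$. Its term is $O(\varepsilon^2)$ uniformly in $\ell$.
2. For $F$ itself, the probability tends to one, because $u$ is interior to $N_F$ within $L_F^\perp$. Its term tends to $-c\varepsilon+O(\varepsilon^2)$ for some $c>0$.
3. Any other term is at most $\|\mu\|\,\mathbb E[\|x\|1\{\pi(x)\notin F\}]$ in absolute value.

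To bound the third kind, write $x=\ell u+\xi$, and let $\nu$ be the projection of $\xi$ onto $F$. Vertices $\nu'$ of $F$ satisfy $\langle x-\nu,\nu'-\nu\rangle\le0$. For all other vertices of $C$, this quantity is at most $-c_1\ell+c_2(1+\|\xi\|)$, with $c_1>0$. Thus $\pi(x)=\nu\in F$ unless $\|\xi\|>c_1\ell/c_2-1$. The law of $\xi$ is Gaussian and free of $\ell$, so terms of the third kind tend to zero.

The sum is therefore negative for small $\varepsilon$ and large $\ell$, contradicting (9). ∎

### D.3 Proof of Theorem 4

After rotating and rescaling, $X_0=I$. Let $B_\omega\subset\mathbb R^k$ be the convex hull of the signed permutations of $\omega$. Its support function $h_\omega$ is the sorted $\ell_1$ norm (see Schneider and Tardivel, 2022).

A $N(0,vI)$ vector can be represented as $U\xi$. Here $U:\mathbb R^k\to\mathbb R^P$ is a random linear isometry independent of $\xi$, and the law of $\xi$ is invariant under signed permutations. For groups, take $U\xi=(\xi_1u_1,\dots,\xi_ku_k)$ with independent uniform unit vectors $u_i$. For matrices, take $U\xi=O_1\operatorname{diag}(\xi)O_2^\top$ with independent uniform orthonormal frames. In each case $\xi$ lists the values $\sigma_i$ in random order with random signs.

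We have $h(U\xi)=h_\omega(\xi)$. Also $h_\omega(U^\top b)\le h(b)$, by the Cauchy–Schwarz inequality for groups and von Neumann's trace inequality for matrices. These relations say that $U^\top C=B_\omega$ and $UB_\omega\subseteq C$. The projection inequality then gives $\pi(U\xi)=U\pi_\omega(\xi)$, where $\pi_\omega$ projects onto $B_\omega$.

Change measure, condition on $U$, and put $\mu'=U^\top\mu$. The steps leading to (7) and (8) show that it suffices to prove

$$\mathbb E\Big[\langle\mu',\Pi_F\xi\rangle\,e^{\langle\mu',\Pi_F^\perp\xi\rangle/v}\,1\{r\xi\in\mathcal R_F\}\Big]=0\tag{10}$$

for each fixed $\mu'$ and each face $F$ of $B_\omega$.

After a signed permutation, $F$ is exposed by a vector $z$ with $z_1\ge\dots\ge z_k\ge0$. Partition the indices into blocks $J$ on which $z$ is constant. By the rearrangement inequality, $F$ is a product over these blocks. The factor for $J$ is the convex hull of the permutations of $\omega_J$, or of its signed permutations if $z_J=0$. If this factor is not a point, its direction space is the sum-zero subspace in the first case and $\mathbb R^J$ in the second.

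Let $W_F$ be the product of the corresponding groups over those factors that are not points. It preserves $B_\omega$ and $F$, and hence $\mathcal R_F$. It fixes $L_F^\perp$ pointwise and fixes no nonzero vector of $L_F$. Replacing $\xi$ by $w\xi$ and averaging over $w\in W_F$ proves (10). ∎

## E Risk Ratio Details

### E.1 Upper Bounds in Theorem 5

**Lemma 2.** *Let $p$ and $q$ be square integrable residuals depending only on $\delta$, with prediction risks $R_p$ and $R_q$. Suppose that*

$$\mathbb E\big[\|d\|^2-\langle d,Ap\rangle\big]\le\varepsilon\operatorname{tr}A.$$

*Let $\rho>1$ and $c\ge0$. If every eigenvalue $a_i$ of $A$ satisfies $k_i:=\rho-1-c\varepsilon(1+a_i)>0$ and*

$$\rho+c-\frac{(2\rho-ca_i)^2}{4(\rho-1)}-\frac{c^2a_i}{4k_i}\ge0,\tag{11}$$

*then $R_p\le\rho R_q$.*

*Proof.* Put $u=p-\zeta$. Since $\zeta\sim N(0,S^{-1})$, we have

$$R_p=\mathbb E\big[\|\zeta\|_A^2+\|u\|^2\big],\qquad R_q=\mathbb E\big[\|\zeta\|_A^2+\|u+d\|^2\big],\qquad\operatorname{tr}A=\mathbb E\|\zeta\|_{SA}^2.$$

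Add the nonpositive quantity $c\big(\mathbb E[\|d\|^2-\langle d,Ap\rangle]-\varepsilon\operatorname{tr}A\big)$ to $\rho R_q-R_p$. In an eigenbasis of $A$, the result is

$$\sum_i\mathbb E\big[k_ia_i\zeta_i^2-ca_i\zeta_id_i+(\rho-1)u_i^2+(2\rho-ca_i)u_id_i+(\rho+c)d_i^2\big].$$

Minimizing the $i$th integrand over $\zeta_i$ and $u_i$ leaves $d_i^2$ times the left side of (11). ∎

By (2), the lemma applies to the MAP estimators with $\varepsilon=0$. Writing $t_i=1+a_i$, condition (11) becomes

$$a_it_ic^2-4(\rho t_i-1)c+4\rho\le0.\tag{12}$$

For (a), let $t=1+a$, and let $w>1$ solve $(w-1)^2=aw$. Take $\rho=w/t$ and $c=2(w-1)/(at)$. Then (12) holds with equality. Moreover,

$$1<\rho=\rho(a)=\frac1{1-w^{-1}+w^{-2}}\le\frac43,$$

with equality on the right at $w=2$, that is, at $a=1/2$.

For (b), all $a_i\le a$. Take $\rho=(5+a)/4$ and $c=\rho/(\rho-1)=4\rho/(1+a)$. The left side of (12) is then $a_ic(t_ic-4\rho)\le0$. ∎

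### E.2 Lower Bounds in Theorem 5

**Reduction to a convex body.** By (1) and (3), the risks depend only on $A$, $C$, $m$ and $\lambda$. Every full-dimensional symmetric polytope has the form $\{\nu:\|X_0^\top\nu\|_\infty\le1\}$ with $X_0$ of full row rank. Given $A\succ0$, the choice

$$G_S=X_0^\top A^{-1}X_0+\Pi_{\ker X_0}$$

yields $X_0G_S^{-1}X_0^\top=A$. So every such polytope arises from the $\ell_1$ penalty, together with any $A$ and $m$. If polytopes converge to a symmetric convex body, the solutions of (3) converge boundedly, and the risks converge too. We may therefore use any symmetric convex body $C$.

**Reduction to the plane.** Let $\mathcal D\subset\mathbb R^2$ be a rhombus symmetric about both axes. In $\mathbb R^k\times\mathbb R$ take

$$C=\{(\nu',\nu_2):(\|\nu'\|,\nu_2)\in\mathcal D\},\qquad A=\operatorname{diag}(aI_k,a_2),$$

with $t=1+a$, $\lambda=\sqrt{k/t}$ and $m=(0,\lambda m_2)$. Write $\delta=(\delta',\delta_2)$. As $k\to\infty$, we have $(\|\delta'\|,\delta_2)/\lambda\to(t,m_2)$ in $L^2$. The first blocks of $p$, $q$ and $\zeta$ all point along $\delta'$, and that of $\zeta$ equals $\delta'/t$. Hence each risk satisfies

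$$R/\lambda^2\longrightarrow a+(1-\nu_1)^2+\nu_2^2.\tag{13}$$

Here $\nu$ maximizes $t\nu_1+m_2\nu_2-\frac12\|\nu\|_\Sigma^2$ over $\mathcal D$, with $\Sigma=I$ for TL and $\Sigma=\operatorname{diag}(t,1+a_2)$ for TRP.

**Case (a).** With $w$ as in Appendix E.1, take

$$a_2=a,\qquad\mathcal D=\{|\nu_1|+|\nu_2|/\varepsilon\le t\},\qquad m_2=t(1-1/w)/\varepsilon.$$

Substitute $\nu_2=\varepsilon y$ and let $\varepsilon\to0$. The objective converges uniformly to

$$t\nu_1+t(1-1/w)y-\tfrac12\Sigma_{11}\nu_1^2\qquad\text{on }\{|\nu_1|+|y|\le t\}.$$

Its unique maximizer has $\nu_1=t/(w\Sigma_{11})$. Thus $\nu\to(1/w,0)$ for TRP and $\nu\to(t/w,0)$ for TL. Using $a=(w-1)^2/w$, the ratio of the limits in (13) tends to

$$\frac{a+(1-1/w)^2}{a+(1-t/w)^2}=\frac{w^2(w+1)}{w^3+1}=\rho(a).$$

**Case (b).** Put $s=\sqrt a$, and take

$$m_2=s\sqrt{1+s},\qquad\mathcal D=\big\{\sqrt{1+s}\,|\nu_1|+|\nu_2|\le(1+s)^{3/2}\big\}.$$

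Let $a_2\downarrow0$. The TRP solution tends to the unconstrained maximizer $(1,m_2)$, which lies on the boundary of $\mathcal D$. The TL solution is the projection of $(t,m_2)$ onto $\mathcal D$, namely

$$\Big(1+\frac a{2+s},\ \frac{2m_2}{2+s}\Big).$$

The two limits in (13) are therefore

$$a+m_2^2=a(2+s)\qquad\text{and}\qquad a+\frac{a^2+4a(1+s)}{(2+s)^2}=2a.$$

Their ratio is $1+\sqrt a/2$. ∎

### E.3 Proof of Theorem 6

We use three classical facts.

- Linear images and convolutions of log-concave laws are log-concave (Prékopa, 1973).
- If $0\preceq\nabla^2\psi\preceq I$, then $\|\nabla\psi(z)-\nabla\psi(z')\|^2\le\langle\nabla\psi(z)-\nabla\psi(z'),z-z'\rangle$ (Baillon and Haddad, 1977).
- A density whose negative logarithm has Hessian at least $I/a$ has covariance at most $aI$ (Brascamp and Lieb, 1976).

Let $e^{-\psi}$ be the density of $Z=X_0b+\epsilon_0$ under the prior. Differentiating this Gaussian convolution gives

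$$\nabla\psi(z)=\mathbb E[\epsilon_0\mid Z=z],\qquad\nabla^2\psi(z)=I-\operatorname{Cov}(\epsilon_0\mid Z=z).$$

Together with the first fact, this shows that $0\preceq\nabla^2\psi\preceq I$.

The two-stage model has $\delta=Z$, so its residual is $q=\nabla\psi(\delta)$. The formal model has $\delta=Z+\xi$ with independent $\xi\sim N(0,aI)$. Its residual is $p=\mathbb E_\delta\nabla\psi(Z)$, where $\mathbb E_\delta$ refers to the conditional density proportional to

$$\exp\{-\psi(z)-\|z-\delta\|^2/(2a)\}.$$

Each residual is the negative score of a log-concave Gaussian convolution. Both are therefore Lipschitz in $\delta$.

Integration by parts gives $\mathbb E_\delta Z-\delta=-ap$. Put $Y=\nabla\psi(Z)-p$. Applying the second fact to $Z$ and $\delta$, and then taking $\mathbb E_\delta$, yields

$$\|d\|^2+\mathbb E_\delta\|Y\|^2\le a\langle d,p\rangle+\mathbb E_\delta\langle Y,Z-\mathbb E_\delta Z\rangle.$$

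By the inequality $\langle Y,y\rangle-\|Y\|^2\le\|y\|^2/4$ and the third fact,

$$\|d\|^2-a\langle d,p\rangle\le\tfrac14\mathbb E_\delta\|Z-\mathbb E_\delta Z\|^2\le\tfrac14\operatorname{tr}A.$$

This holds for every $\delta$, so Lemma 2 applies with $\varepsilon=1/4$ at all coefficient values. Take $\rho=2$ and $c=2/(1+a)$. Then $k_i=1/2$ and $ca=2-c$, so the left side of (11) is

$$2+c-\frac{(2+c)^2}4-\frac{c(2-c)}2=\Big(1-\frac c2\Big)^2\ge0.\qquad∎$$
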